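# Learning under Drifting Marginal Distributions: Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study kernel regression when the conditional distribution of the output is fixed and the marginal distribution of the input moves by at most $\Delta$ per step in the dual of a Hölder space. The marginals are unknown, need not converge, and may be mutually singular. We prove that the minimax squared error at time $T$, measured under the current marginal, has exact order $\sqrt{1/T+\Delta\log(1/\Delta)}$. It is attained by a convex program that does not know $\Delta$. The classical theory of drift gives the slower rate $\Delta^{1/3}$. We show that online regularized gradient descent cannot beat $\Delta^{1/3}$ under any stable schedule, and that time-weighted ridge regression cannot beat $\Delta^{2/5}$. The exponent $1/2$ extends to Lipschitz convex losses with quadratic growth, but fails for classification with the hinge loss. For drift in total variation, we determine the minimax rate of every bounded convex function class that is not contained in a line, up to logarithmic factors.

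**Keywords:** non-identical distributions, covariate drift, minimax rates, reproducing kernel Hilbert space, convex loss, fat-shattering dimension

## 1. Introduction

Smale and Zhou (2009) and Hu and Zhou (2009) studied online kernel learning from samples whose marginals change with time while the conditional distributions stay fixed. Their analysis requires the marginals to converge, in the second paper at a rate $t^{-b}$ with $b$ large enough. Hu and Zhou observe that prediction error should really be measured under the current marginal. They also ask how learning algorithms adapt to slow drift, which corresponds to very small $b$.

We answer this question without assuming that the marginals have a limit. We find the best possible rate and show that the online algorithm of those papers misses it by a power.

### 1.1 Sampling with Drifting Marginal Distributions

Let $(X,d)$ be a compact metric space and $0<s\le1$. The Hölder space $C^s(X)$ carries the norm $\|g\|_\infty+\sup_{x\ne u}|g(x)-g(u)|/d(x,u)^s$. We write $\|\cdot\|_*$ for the dual norm. It is at most the total variation norm, so any two probability measures are within distance $2$.

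The samples $z_t=(x_t,y_t)$, $1\le t\le T$, are independent, and $T\ge2$. The input $x_t$ has law $\rho_X^{(t)}$. Given $x_t=x$, the output has a law $\rho_x$ that does not depend on $t$. The regression function is $f_\rho(x)=\int y\,d\rho_x(y)$.

**Definition 1** *The marginals drift at speed $\Delta$ if*
$$\|\rho_X^{(t+1)}-\rho_X^{(t)}\|_*\le\Delta,\qquad 1\le t<T.\tag{1}$$

**Example 1** *A fraction of the population is replaced at each step: $\rho_X^{(t+1)}=(1-\Delta/2)\rho_X^{(t)}+(\Delta/2)\nu_t$, with arbitrary probability measures $\nu_t$.*

**Example 2** *The population is transported: $\rho_X^{(t+1)}$ is the image of $\rho_X^{(t)}$ under a map $\Phi_t$ with $d(\Phi_t(x),x)^s\le\Delta$. Here the marginals can be mutually singular.*

Let $K$ be a Mercer kernel with reproducing kernel Hilbert space (RKHS) $\mathcal H_K$, and let $K_x=K(x,\cdot)$. We assume
$$K(x,x)\le1,\qquad \|K_x-K_u\|_K\le2\,d(x,u)^s.\tag{2}$$
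After rescaling $K$ and $d$, this follows from the kernel condition of Hu and Zhou (2009). For least squares regression we also assume
$$|y|\le1,\qquad \|f_\rho\|_K\le1.\tag{3}$$

We write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$. The *risk* of an estimator $f$ is $\mathbb E\|f-f_\rho\|^2_{\rho_X^{(T)}}$. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

### 1.2 The Learning Algorithm

Our estimator uses all the data. It takes account of the drift by changing the kernel.

Let $\mathcal H_0$ be the span of $K_{x_1},\dots,K_{x_T}$. Put $Sf=(f(x_t))_{t\le T}$ and $\mathbf y=(y_t)_{t\le T}$. For a positive semidefinite operator $\Omega$ on $\mathcal H_0$, set
$$B_\Omega=S\Omega S^*,\qquad G_\Omega=B_\Omega(I+B_\Omega)^{-1}.$$
Thus $G_\Omega\mathbf y$ is the vector of fitted values of ridge regression with the kernel $\langle K_x,\Omega K_u\rangle_K$. Let $E_n:\mathbb R^T\to\mathbb R^n$ select the last $n$ coordinates, and let $\mathcal N$ be the set of powers of two in $[2,T]$.

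**Definition 2** *For $n\in\mathcal N$, let $\Omega_n$ attain*
$$r_n=\max\big\{\operatorname{Tr}(E_nG_\Omega E_n^\top):\ \Omega\succeq0,\ \operatorname{Tr}\Omega\le1\big\},\tag{4}$$
*and put*
$$\mathcal C_n=\big\{f:\ \|f\|_K\le1,\ \ |E_n(Sf-G_{\Omega_n}\mathbf y)|^2\le6r_n+8\log n\big\}.$$
*Let $\hat n$ be the least $n\in\mathcal N$ for which $\bigcap_{m\in\mathcal N,\,m\ge n}\mathcal C_m$ is nonempty. The estimator $\hat f_T$ is the element of least norm in that intersection. If there is no such $n$, then $\hat f_T=0$.*

Problem (4) is a semidefinite program, and the last step is a convex quadratically constrained program. Both have size polynomial in $T$ and see the inputs only through their Gram matrix. There is no parameter to tune.

Ridge regression with a least favorable covariance $\Omega$ is a known device for a given design and a given test distribution (Lei et al., 2021; Pathak et al., 2024). Adaptation by intersecting confidence sets is also classical (Goldenshluger and Nemirovski, 1997). The main new step is the bound on $r_n$ under drift in Lemma 13.

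## 2. Error Bounds for Regression and Classification

### 2.1 Minimax Rates for Least Squares Regression

Our first result holds for every sequence of marginals and every test distribution.

**Theorem 3** *Assume (2) and (3). Let $\nu$ be any probability measure on $X$, and put*
$$\varepsilon_m=\Big\|\nu-\frac1m\sum_{t>T-m}\rho_X^{(t)}\Big\|_*.$$
*Then for every $n\in\mathcal N$,*
$$\mathbb E\|\hat f_T-f_\rho\|_\nu^2\le C\bigg\{\varepsilon_n+\frac{\log n}{n}+\Big(\frac1T+\sum_{m\in\mathcal N,\,m\ge n}\frac{\varepsilon_m}{m}\Big)^{1/2}\bigg\}.$$

Under (1) this bound is exact, including its logarithm.

**Theorem 4** *Let $0<\Delta\le1/2$. Under (1), (2) and (3), the risk of $\hat f_T$ is at most*
$$C\sqrt{\frac1T+\Delta\log\frac1\Delta}.$$
*Conversely, for every $T$ and $\Delta$ there are a finite space $X$, a kernel satisfying (2) and marginals satisfying (1) with the following property. Every estimator, even one that knows the marginals, has risk at least $c\sqrt{1/T+\Delta\log(1/\Delta)}$ for some conditional distributions satisfying (3).*

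Learning under drift goes back to Bartlett (1992). For classes of fixed VC dimension and drift in total variation, the optimal error is of order $\Delta^{1/2}$ without noise and $\Delta^{1/3}$ in the agnostic case (Barve and Long, 1997; Long, 1999). The agnostic theory has been extended to general losses, dependent data and unknown drift (Mohri and Muñoz Medina, 2012; Hanneke and Yang, 2019; Mazzetto and Upfal, 2023). For the unit ball of an RKHS and a window of length $n$, it gives $n^{-1/2}+n\Delta$, and hence $\Delta^{1/3}$. We know of no better earlier bound for general kernels and noisy outputs.

Theorem 4 shows that for a fixed regression function, noise does not change the exponent $1/2$. Up to the logarithm, the last $1/\Delta$ samples are as useful in the worst case as $1/\Delta$ samples from the current marginal.

Other related results concern different questions. Importance weighting under covariate shift (Ma et al., 2023) needs density ratios, which here are unknown and may not exist. Regret bounds, such as those of Rokhlin and Karapetyants (2026), control an average over time. Consistency of online regularized kernel learning under excitation conditions is studied in arXiv:2404.03211.

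For the question about small $b$ we obtain the following answer.

**Corollary 5** *Assume (2), (3) and $\|\rho_X^{(t+1)}-\rho_X^{(t)}\|_*=O(t^{-1-b})$. For every $b>0$, the risk of $\hat f_T$ is $O(T^{-1/2})$, which is the minimax rate for i.i.d. samples. For $b=0$, where the marginals need not converge, it is $O(\sqrt{\log T/T})$.*

The hypothesis holds, for example, when $\rho_X^{(t)}=(1-t^{-b})\rho_X+t^{-b}\nu$. A hypothesis on the increments is needed, because convergence at rate $t^{-b}$ alone permits a jump of size $T^{-b}$ at the last step.

### 2.2 Lower Bounds for Online and Weighted Regularization

For the loss $\frac12(y-f)^2$, the fully online algorithm of Hu and Zhou (2009) is given by $f_1=0$ and
$$f_{t+1}=f_t-\eta_t\{(f_t(x_t)-y_t)K_{x_t}+\lambda_tf_t\}.\tag{5}$$
The usual off-line method for drifting data is weighted regularization (see Kuznetsov and Mohri, 2015):
$$f_{\mathbf w}=\arg\min_{f\in\mathcal H_K}\Big\{\sum_{t=1}^Tw_t(f(x_t)-y_t)^2+\|f\|_K^2\Big\}.\tag{6}$$
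This includes sliding windows and exponential forgetting, with any regularization parameter.

**Theorem 6** *Let $0<\Delta\le1$. Let $X=\{0,\dots,4T\}$ have the discrete metric and the kernel $K(x,u)=\mathbf 1_{x=u}$. The parameters below are deterministic and may depend on $T$ and $\Delta$.*

1. *For all $\eta_t,\lambda_t\ge0$ with $\eta_t(1+\lambda_t)\le1$, there are distributions satisfying (1) and (3) for which $f_{T+1}$ has risk at least $c\Delta^{1/3}$.*
2. *For all $w_t\ge0$, there are such distributions for which $f_{\mathbf w}$ has risk at least $c\Delta^{2/5}$.*

Taking $\Delta=T^{-1-b}$ shows that (5) cannot attain the rate of Corollary 5 uniformly when $b<1/2$.

### 2.3 General Convex Losses and Binary Classification

Let $V(y,\cdot)$ be convex and $1$-Lipschitz, with $V(\cdot,0)$ integrable under each $\rho_x$. In place of (3), assume that there are a function $f^V$ with $\|f^V\|_K\le1$ and constants $c_1,c_2>0$ such that, for all $x\in X$ and $v\in\mathbb R$,
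$$c_1\min\{|v-f^V(x)|^2,1\}\le\int\big[V(y,v)-V(y,f^V(x))\big]d\rho_x(y)\le c_2|v-f^V(x)|^2.\tag{7}$$

The absolute loss with uniform noise, treated by Hu and Zhou (2009), satisfies (7) with $c_1=c_2=1/2$. Condition (7) also holds for the logistic loss, and for quantile losses when the conditional densities are uniformly bounded and are uniformly bounded below near the quantile. In each case $f^V$ is the pointwise minimizer, assumed to lie in the unit ball. We need no continuity of $x\mapsto\rho_x$.

**Theorem 7** *Assume (1), (2) and (7), with $1/T\le\Delta\le1/8$. The sequential procedure of Section 4.2, which knows $\Delta$ and solves only convex programs, returns a function $f$ with*
$$\mathbb E\|f-f^V\|^2_{\rho_X^{(T)}}\le\sqrt\Delta\,\exp\big(C\sqrt{\log(1/\Delta)}\big),$$
*where $C$ depends only on $c_1$ and $c_2$. Its expected excess $V$-risk at time $T$ is at most $c_2$ times this bound.*

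The hinge loss does not satisfy (7), and for classification the conclusion is false.

**Proposition 8** *For every $T$ and $0<\Delta\le1$ there is a finite space $X$, with the discrete metric and the kernel $K\equiv1$, on which every learning algorithm has expected excess misclassification error at least $c\Delta^{1/3}$ at time $T$ for some distributions satisfying (1). These distributions have a Bayes classifier in the unit ball of $\mathcal H_K$.*

### 2.4 General Function Classes

The gain is not special to kernels. Let $\mathcal F$ be a convex class of functions from $X$ to $[-\frac12,\frac12]$. In this subsection $X$ is any countable set, which avoids questions of measurability.

The fat-shattering dimension $\operatorname{fat}_\gamma$ is the supremum of the numbers $D$ for which there are points $u_1,\dots,u_D$ and levels $h_1,\dots,h_D$ with this property: for every $\sigma\in\{\pm1\}^D$, some $f\in\mathcal F$ satisfies $\sigma_i(f(u_i)-h_i)\ge\gamma$ for all $i$. Put
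$$\Psi(\Delta)=\sup_{\gamma>0}\ \min\big\{\gamma^2,\ \gamma\sqrt{\Delta\operatorname{fat}_\gamma}\big\}.$$

**Theorem 9** *Suppose $\operatorname{fat}_{\gamma_0}\ge2$ for some $\gamma_0>0$, and let $1/T\le\Delta\le1/2$. Let $\mathcal R$ be the minimax risk when $|y|\le1$, $f_\rho\in\mathcal F$, and the unknown marginals satisfy $\sum_x|\rho_X^{(t+1)}(x)-\rho_X^{(t)}(x)|\le\Delta$. Then*
$$c\,\Psi(\Delta)\le\mathcal R\le C\,\Psi(\Delta)\log^4(1/\Delta),$$
*with constants depending only on $\gamma_0$.*

If $\operatorname{fat}_\gamma\asymp\gamma^{-\alpha}$ as $\gamma\to0$, then
$$\Psi(\Delta)\asymp\Delta^{\min\{1/2,\ 2/(2+\alpha)\}}.$$
The exponent is therefore independent of the complexity of the class up to the Donsker boundary $\alpha=2$. The window bound $n^{-2/(2+\alpha)}+n\Delta$ gives only $\Delta^{2/(4+\alpha)}$, which is worse for every $\alpha>0$.

The estimator in Theorem 9 is not computationally efficient. We also leave open whether a recursion as cheap as (5) can attain the rate of Theorem 4.

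## 3. Key Analysis for Drifting Marginals

Write $L_\nu=\int K_x\otimes K_x\,d\nu$, so that $\|g\|_\nu^2=\langle g,L_\nu g\rangle_K$. For a set $A$ of times, put
$$\rho_A=\frac1{|A|}\sum_{t\in A}\rho_X^{(t)},\qquad L_A=L_{\rho_A},\qquad \hat L_A=\frac1{|A|}\sum_{t\in A}K_{x_t}\otimes K_{x_t},\qquad\|g\|_A^2=\frac1{|A|}\sum_{t\in A}g(x_t)^2.$$
Let $W_m$ be the set of the last $m$ times.

### 3.1 Bounding the Drift of Covariance Operators

The dual Hölder norm controls the covariance operator in the trace norm $\|\cdot\|_1$. A slow drift can therefore create only a few significant new directions.

**Lemma 10** *Under (2), $\|L_\nu-L_{\nu'}\|_1\le5\|\nu-\nu'\|_*$.*

**Proof** Let $B$ be self-adjoint with $\|B\|\le1$. The function $g(x)=\langle K_x,BK_x\rangle_K$ is bounded by $1$ and has Hölder seminorm at most $4$. Moreover $\operatorname{Tr}(B(L_\nu-L_{\nu'}))=\int g\,d(\nu-\nu')$. Take the supremum over $B$. ■

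**Lemma 11** *Let $n\ge2$ and $\mu\ge20(\log n)/n$. Consider a fixed family of sets of times whose sizes are distinct numbers of the form $2^in$, $i\ge0$. With probability at least $1-28/n$, every set $A$ in the family satisfies*
$$\tfrac12(L_A+\mu)\preceq\hat L_A+\mu\preceq\tfrac32(L_A+\mu).\tag{8}$$

**Proof** We use the following form of Bernstein's inequality (Minsker, 2017). Let $Z_t$ be independent, centered, self-adjoint Hilbert–Schmidt operators with $\|Z_t\|\le U$ and $\sum\mathbb EZ_t^2\preceq\Sigma$, where $\|\Sigma\|\le v$. Then for $u\ge\sqrt v+U/3$,
$$\mathbb P\Big(\Big\|\sum Z_t\Big\|>u\Big)\le14\Big(1+\frac{\operatorname{Tr}\Sigma}v\Big)\exp\Big(-\frac{u^2}{2v+2Uu/3}\Big).$$

Let $m=|A|$ and $\zeta_t=(L_A+\mu)^{-1/2}K_{x_t}$, and take $Z_t=(\zeta_t\otimes\zeta_t-\mathbb E\,\zeta_t\otimes\zeta_t)/m$. We may choose $U=v=1/(m\mu)$, $\Sigma=vL_A(L_A+\mu)^{-1}$ and $u=1/2$. Hence (8) fails with probability at most
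$$14(1+1/\mu)e^{-m\mu/10}\le14\,n^{1-2m/n}.$$
Now sum over $m=2^in$. ■

When (8) holds, Lemma 10 gives, for every probability measure $\nu$,
$$\|g\|_\nu^2\le2\|g\|_A^2+4\mu+20\|\nu-\rho_A\|_*\qquad\text{whenever }\|g\|_K\le2.\tag{9}$$

### 3.2 Bounding the Error on Recent Inputs

**Lemma 12** *Under (3), given the inputs, $f_\rho\in\mathcal C_n$ with probability at least $1-1/n$.*

**Proof** Write $B=B_{\Omega_n}$, $F=E_nG_{\Omega_n}$ and $\xi=\mathbf y-Sf_\rho$. Then
$$E_n(G_{\Omega_n}\mathbf y-Sf_\rho)=F\xi-E_n(I+B)^{-1}Sf_\rho.$$

Let $g$ be the projection of $f_\rho$ onto $\mathcal H_0$, so that $Sg=Sf_\rho$. The operator $g\otimes g$ is feasible in (4). Hence the derivative of the objective at $\Omega_n$ in the direction $g\otimes g-\Omega_n$ is nonpositive. Since $G_\Omega=I-(I+B_\Omega)^{-1}$, this says that
$$|E_n(I+B)^{-1}Sf_\rho|^2\le\operatorname{Tr}\big(E_nB(I+B)^{-2}E_n^\top\big)\le r_n.$$

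Since $0\preceq G_{\Omega_n}\preceq I$, the singular values $s_i$ of $F$ satisfy $s_i\le1$ and $\sum s_i^2\le r_n$. Given the inputs, the $\xi_t$ are independent and centered, and each lies in an interval of length $2$. Let $Z$ be an independent standard Gaussian vector. Hoeffding's lemma gives
$$\mathbb Ee^{|F\xi|^2/4}=\mathbb Ee^{\langle Z,F\xi\rangle/\sqrt2}\le\mathbb Ee^{|F^\top Z|^2/4}=\prod_i(1-s_i^2/2)^{-1/2}\le e^{r_n/2}.$$
So $|F\xi|^2\le2r_n+4\log n$ with probability at least $1-1/n$. Combine the two bounds using $|a+b|^2\le2|a|^2+2|b|^2$. ■

The next lemma is the center of the argument. It counts, for each $m$, the directions that the last $m$ samples and the norm constraint leave poorly determined.

**Lemma 13** *Let $n\in\mathcal N$ and $\mu>0$, and let $\varepsilon_m$ be as in Theorem 3. If (8) holds for all $W_m$ with $m\in\mathcal N$ and $m\ge n$, then*
$$\frac{r_n}{n}\le12\mu+\frac{90}{\mu}\Big(\frac1T+\sum_{m\in\mathcal N,\,m\ge n}\frac{\varepsilon_m}m\Big).$$

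**Proof** By continuity it suffices to bound the objective in (4) when $\Omega$ is invertible on $\mathcal H_0$. Let $\omega_i$ be the eigenvalues of $\Omega$, and put $M=\Omega^{-1}+S^*S$ on $\mathcal H_0$. Then $G_\Omega=SM^{-1}S^*$, so
$$\frac1n\operatorname{Tr}(E_nG_\Omega E_n^\top)=\operatorname{Tr}(M^{-1}\hat L_{W_n})=\sum_i\tau_i,$$
where the $\tau_i$ are the eigenvalues of $M^{-1/2}\hat L_{W_n}M^{-1/2}$. As $M\succeq n\hat L_{W_n}$, we have $0\le\tau_i\le1/n$.

We claim that for every power of two $m\ge n$,
$$\#\{i:\tau_i>6/m\}\le\#\{i:\omega_i>1/(m\mu)\}+\begin{cases}5(\varepsilon_n+\varepsilon_m)/\mu,&m\le T,\\ 1/\mu,&m>T.\end{cases}\tag{10}$$
In proving this, inequalities on a subspace refer to the restricted quadratic forms. The first term on the right of (10) is the codimension of a subspace of $\mathcal H_0$ on which $\Omega^{-1}\ge m\mu$.

Suppose $m\le T$. By Lemma 10, the operator $L_{W_n}-L_{W_m}$ has at most $5(\varepsilon_n+\varepsilon_m)/\mu$ eigenvalues above $\mu$. On the orthogonal complement of their eigenvectors, (8) gives
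$$\hat L_{W_n}\le\tfrac32(L_{W_n}+\mu)\le3(L_{W_m}+\mu)\le6(\hat L_{W_m}+\mu).$$
On the intersection of the two subspaces we therefore have $M\ge m(\mu+\hat L_{W_m})\ge m\hat L_{W_n}/6$.

Suppose $m>T$. Since $\operatorname{Tr}\hat L_{W_n}\le1$, we have $\hat L_{W_n}\le\mu$ on a subspace of codimension at most $1/\mu$. On its intersection with the first subspace, $M\ge m\mu\ge m\hat L_{W_n}$. In both cases (10) follows from the min–max principle.

In the sums below, $m$ ranges over all powers of two with $m\ge n$. Every $\tau\in[0,1/n]$ satisfies $\tau\le\sum_m(6/m)\mathbf 1\{\tau>6/m\}$. So we may bound $\sum_i\tau_i$ by multiplying (10) by $6/m$ and summing. The first term contributes
$$6\sum_i\ \sum_{m>1/(\mu\omega_i)}\frac1m\le12\mu\sum_i\omega_i\le12\mu.$$
For the second term, use $\sum_m\varepsilon_n/m\le2\varepsilon_n/n$ and $\sum_{m>T}1/m\le2/T$. ■

## 4. Proofs of the Upper Bounds

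### 4.1 Least Squares Regression

**Proof of Theorem 3** Take
$$\mu=\frac{20\log n}n+\Big(\frac1T+\sum_{m\in\mathcal N,\,m\ge n}\frac{\varepsilon_m}m\Big)^{1/2}.$$
By Lemmas 11 and 12, with probability at least $1-30/n$, relation (8) holds for $W_m$ and $f_\rho\in\mathcal C_m$, for all $m\ge n$ in $\mathcal N$.

On this event $\hat n\le n$, so both $\hat f_T$ and $f_\rho$ belong to $\mathcal C_n$. Lemma 13 gives $r_n/n\le102\mu$. Hence
$$\|\hat f_T-f_\rho\|_{W_n}^2\le4(6r_n+8\log n)/n\le C\mu.$$
By (9), $\|\hat f_T-f_\rho\|_\nu^2\le C(\mu+\varepsilon_n)$. Off the event, the squared error is at most $4$. ■

**Proof of the upper bound in Theorem 4** Take $\nu=\rho_X^{(T)}$. Then $\varepsilon_m\le\min\{m\Delta,2\}$, so $\sum_{m\in\mathcal N}\varepsilon_m/m\le C\Delta\log(1/\Delta)$.

Put $n_*=\sqrt{\log(1/\Delta)/\Delta}$. If $n_*\le T$, choose $n\in\mathcal N$ within a factor $2$ of $n_*$. Then $\varepsilon_n+(\log n)/n\le C\sqrt{\Delta\log(1/\Delta)}$. If $n_*>T$, choose $n=\max\mathcal N$. Then $\varepsilon_n\le n_*\Delta$ and $(\log n)/n\le CT^{-1/2}$. ■

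**Proof of Corollary 5** With the same $\nu$, we have $\varepsilon_m=O(mT^{-1-b})$ for $m\le T/2$. At most one $m\in\mathcal N$ exceeds $T/2$, and it contributes at most $4/T$ to the sum. Apply Theorem 3 with $n\asymp\sqrt T\log T$ if $b>0$, and with $n\asymp\sqrt{T\log T}$ if $b=0$. ■

### 4.2 General Convex Losses

We first describe the procedure. Let $J\ge1$ be the largest integer with $2\cdot4^{J^2}\le1/\Delta$. Put $n=2^{J^2}$ and $\mu=20(\log n)/n$. Take consecutive blocks of times $A_0,\dots,A_J$, the last ending at $T$, of lengths $n_j=n^22^{-jJ}$. Their total length is at most $2n^2\le T$.

Start from $f_{-1}=0$. For $j=0,\dots,J$, carry out three steps.

1. If $j=0$, set $Q_j=I$. Otherwise let $Q_j$ minimize $\operatorname{Tr}(Q^*\hat L_{A_j}Q)$ subject to
$$(I-Q)^*\hat L_{A_j}(I-Q)\preceq3(\hat L_{A_{j-1}}+\mu).\tag{11}$$
The minimum is over operators with $Q=PQP$, where $P$ projects onto the span of $\{K_{x_t}:t\in A_{j-1}\cup A_j\}$. The choice $Q=P$ is always feasible.
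2. Let $g_j$ minimize $\sum_{t\in A_j}V(y_t,g(x_t))$ over $g\in\{f_{j-1}+Q_jw:\|w\|_K\le2\}$.
3. Let $\tilde g_j$ be $g_j$ truncated to $[-1,1]$, and let $f_j$ minimize $\|f-\tilde g_j\|_{A_j}$ over $\|f\|_K\le1$.

The output is $f_J$. Step 2 learns a correction with the kernel $\langle Q_j^*K_x,Q_j^*K_u\rangle_K$. We shall see that this kernel has small trace, so the correction absorbs little noise.

**Proof of Theorem 7** Condition on inputs for which (8) holds on all the blocks. By Lemma 11, the other inputs contribute at most $112/n$ to the expected error. Put $\tau_j=\operatorname{Tr}(Q_j^*\hat L_{A_j}Q_j)$, and note that $\tau_0\le1$.

First we bound $\tau_j$ for $j\ge1$. Let $M_j=L_{A_j}+\mu$ and $Q=I-M_j^{-1/2}M_{j-1}^{1/2}$. The operator $I-Q$ is a whitening and recoloring map, as used for domain adaptation by Sun et al. (2016). Since $(I-Q)^*M_j(I-Q)=M_{j-1}$, relation (8) shows that $Q$ satisfies (11).

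The inequality of Powers and Størmer (1970) states that $\|M^{1/2}-M'^{1/2}\|_{\rm HS}^2\le\|M-M'\|_1$ for bounded positive operators $M,M'$. With Lemma 10, it gives
$$\operatorname{Tr}(Q^*\hat L_{A_j}Q)\le\tfrac32\|M_j^{1/2}-M_{j-1}^{1/2}\|_{\rm HS}^2\le\tfrac32\|L_{A_j}-L_{A_{j-1}}\|_1\le15\,n_{j-1}\Delta.$$
Replacing $Q$ by $PQP$ does not increase this trace. It also preserves (11), because $\|(I-PQP)g\|_{A_j}=\|(I-Q)Pg\|_{A_j}$. As $\Delta\le1/(2n^2)$, we obtain
$$\tau_j/n_j\le8\cdot2^J/n^2,\qquad0\le j\le J.\tag{12}$$

Next we analyze one stage. Let $\mathcal E_j(g)$ be the average over $t\in A_j$ of the integral in (7) at $x=x_t$ and $v=g(x_t)$. The function $g^*=f_{j-1}+Q_j(f^V-f_{j-1})$ is admissible in step 2, and $g^*-f^V=(I-Q_j)(f_{j-1}-f^V)$. So $\mathcal E_0(g^*)=0$, while for $j\ge1$, (7) and (11) give
$$\mathcal E_j(g^*)\le3c_2\big(\|f_{j-1}-f^V\|_{A_{j-1}}^2+4\mu\big).$$

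Given the inputs, $Q_j$ is fixed and the outputs in $A_j$ are independent of $f_{j-1}$. Let $\sigma_t$ be independent random signs. Conditionally on $f_{j-1}$, symmetrization and the contraction inequality give
$$\mathbb E\,\mathcal E_j(g_j)-\mathcal E_j(g^*)\le\frac2{n_j}\,\mathbb E\sup_{\|w\|_K\le2}\sum_{t\in A_j}\sigma_t\langle w,Q_j^*K_{x_t}\rangle_K\le4\sqrt{\tau_j/n_j}.$$
Step 3 projects onto a convex set containing $f^V$. Hence, by (7),
$$\|f_j-f^V\|_{A_j}^2\le\|\tilde g_j-f^V\|_{A_j}^2\le(4/c_1)\,\mathcal E_j(g_j).$$

Finally we iterate. Put $e_j=\mathbb E\|f_j-f^V\|^2_{A_j}$ and $e_{-1}=0$. The last three displays and (12) give
$$e_j\le C(e_{j-1}+\mu+2^{J/2}/n).$$
Since $\log n\le J^2$, it follows that $e_J\le C^J/n$ for a larger $C$. We also have $\|\rho_X^{(T)}-\rho_{A_J}\|_*\le n\Delta\le1/n$. So (9) bounds the expected error under $\rho_X^{(T)}$ by $C^J/n$, after enlarging $C$ again. The choice of $J$ gives $1/n\le4^{J+1}\sqrt\Delta$ and $J^2\le\log(1/\Delta)$, which proves the theorem. ■

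The upper bound in Theorem 9 is proved in the appendix.

## 5. Proofs of the Lower Bounds

We call $k=T-t$ the *lag* of time $t$. All marginals in this section have finite support, and consecutive marginals differ by at most $\Delta$ in $\ell^1$. This implies (1).

### 5.1 Minimax Lower Bounds

We use a form of Assouad's lemma.

**Lemma 14** *Fix the marginals and distinct points $u_i$, and put $N_i=\sum_t\rho_X^{(t)}(\{u_i\})$. Let the outputs take the values $\pm1$. Consider regression functions $f_\sigma$, indexed by sign vectors $\sigma$, with*
$$f_\sigma(u_i)=h_i+\sigma_ia_i\in[-\tfrac12,\tfrac12].$$
*Suppose they agree at all other points charged by the marginals. If $a_i^2N_i\le1/16$ for all $i$, then every estimator has risk at least $\frac14\sum_ia_i^2\rho_X^{(T)}(\{u_i\})$ for some $\sigma$.*

**Proof** The Kullback–Leibler divergence between random signs with means $v,v'\in[-\frac12,\frac12]$ is at most $\frac43(v-v')^2$. So two sample laws that differ only in $\sigma_i$ have divergence at most $\frac{16}3a_i^2N_i\le\frac13$. By Pinsker's inequality, under the uniform prior on $\sigma$, any guess of $\sigma_i$ is wrong with probability at least $1/4$. Hence the average squared error at $u_i$ is at least $a_i^2/4$. ■

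**Proof of the lower bound in Theorem 4** Use the discrete metric and $K(x,u)=\mathbf 1_{x=u}$, so that $\|f\|_K^2=\sum_xf(x)^2$. Take $h_i=0$ throughout. It suffices to obtain each of the two terms separately.

For the first term, sample uniformly from $D=\lceil\sqrt T\rceil$ points and take $a_i^2=1/(16D)$. Lemma 14 gives the bound $1/(64D)$.

For the second term we may assume that $\Delta$ is small, since (1) becomes weaker as $\Delta$ grows. Let $J\asymp\log(1/\Delta)$ be the number of powers of two $m\in[\Delta^{-2/3},\Delta^{-3/4}]$. For each such $m$, create a group of
$$D_m=\big\lceil m\sqrt{\Delta/J}\big\rceil\le2m\sqrt{\Delta/J}$$
points. At lag $k$, spread the mass $\frac\Delta2\min\{m/2,(m-k)_+\}$ uniformly over this group. Put the remaining mass on one more point, where all $f_\sigma$ vanish.

The mass of group $m$ changes between lags $k+1$ and $k$ only if $m/2\le k<m$. These ranges are disjoint, so (1) holds.

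On group $m$ take $a_i^2=1/(4JD_m)$. Then $\|f_\sigma\|_K^2=1/4$, and
$$a_i^2N_i\le\frac{\Delta m^2}{16JD_m^2}\le\frac1{16}.$$
Lemma 14 gives a risk of at least
$$\frac14\sum_m\frac{\Delta m}4\cdot\frac1{4JD_m}\ge\frac{\sqrt{\Delta J}}{128}.\qquad■$$

**Proof of the lower bound in Theorem 9** Suppose $u_0,\dots,u_D$ are shattered at scale $\gamma$, with $D\ge1$. By convexity and the separating hyperplane theorem, the restriction of $\mathcal F$ to these points contains the cube $h+[-\gamma,\gamma]^{D+1}$. So we may choose $f_\sigma\in\mathcal F$ with $f_\sigma(u_0)=h_0$ and $f_\sigma(u_i)=h_i+\sigma_i\gamma$ for $i\ge1$.

Let $p=\frac18\min\{1,\sqrt{D\Delta}/\gamma\}$. At lag $k$, spread the mass $(p-k\Delta/2)_+$ uniformly over $u_1,\dots,u_D$, and put the rest on $u_0$. Since $\gamma\le1/2$,
$$\gamma^2N_i\le\gamma^2(p+p^2/\Delta)/D\le1/16.$$
Lemma 14 gives $\mathcal R\ge\frac1{32}\min\{\gamma^2,\gamma\sqrt{D\Delta}\}$.

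This handles every scale with $\operatorname{fat}_\gamma\ge2$. The other scales contribute at most $\sqrt\Delta$ to $\Psi$, and the scale $\gamma_0$ already gives $\mathcal R\ge c\sqrt\Delta$. ■

### 5.2 Proof of Theorem 6

We index samples and parameters by their lag. Let $\Delta\le p\le1$ and $n=\lceil2p/\Delta\rceil\le3p/\Delta$.

Both parts use the following *new point instance*. The point $1$ has mass $(p-k\Delta/2)_+$ at lag $k$, the rest of the mass is on $0$, and $y=f_\rho(x)=\mathbf 1_{x=1}$. Here any estimator with $\mathbb Ef(1)\le1/2$ has risk at least $p/4$.

*Part 1.* Take $p=\Delta^{1/3}$. Put $\gamma_k=\eta_k/(1-\eta_k\lambda_k)\in[0,1]$ and $\pi_k=\prod_{l\le k}(1-\eta_l\lambda_l)$. Solving (5) gives
$$f_{T+1}(u)=\sum_k\pi_k\alpha_ky_k,\qquad\alpha_k=\gamma_k\mathbf 1_{x_k=u}\prod_{l<k}(1-\gamma_l\mathbf 1_{x_l=u}),\qquad\sum_k\alpha_k\le1.$$
The set $A=\{k<n:\pi_k\ge1/4\}$ is an initial segment of lags. Put $\Gamma=\sum_{k\in A}\gamma_k$. In the new point instance, $\mathbb Ef_{T+1}(1)\le\frac14+p\Gamma$. So we are done unless $\Gamma>1/(4p)$.

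In that case, sample uniformly from $D=\lceil4\Gamma\rceil\le8\Gamma$ points, with independent fair signs as outputs. For $k\in A$,
$$\mathbb E\alpha_k^2\ge\frac{\gamma_k^2}D\prod_{l<k}\Big(1-\frac{2\gamma_l}D\Big)\ge\frac{\gamma_k^2}{2D}.$$
The risk is therefore at least
$$\sum_{k\in A}\frac{\gamma_k^2}{32D}\ge\frac{\Gamma^2}{32Dn}\ge\frac{c\Delta}{p^2}=c\Delta^{1/3}.$$

*Part 2.* Take $p=\Delta^{2/5}$ and put $v_k=\min\{w_k,1\}$. The solution of (6) is
$$f_{\mathbf w}(u)=\frac{\sum_kw_k\mathbf 1_{x_k=u}\,y_k}{1+\sum_kw_k\mathbf 1_{x_k=u}}.$$
In the new point instance, $\mathbb Ef_{\mathbf w}(1)\le p\sum_{k<n}v_k$. So we are done unless $\sum_{k<n}v_k>1/(2p)$.

In that case, put $N=\lceil2/\Delta\rceil\ge n$ and
$$q_k=\Big(1-\frac k{2N}\Big)_+,\qquad U_1=\sum_kq_kv_k,\qquad U_2=\sum_kq_kv_k^2.$$
Then $U_1\ge1/4$. The Cauchy–Schwarz inequality gives $U_2\ge1/(8p^2n)$ and $U_1^2\le2NU_2$.

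At lag $k$, spread the mass $q_k$ uniformly over the points $1,\dots,D$, where $D=\lceil4U_1\rceil\le8U_1$, and put the rest on $0$. Let the outputs be independent fair signs. Fix $u\in\{1,\dots,D\}$ and put $Z_k=\sum_{l\ne k}w_l\mathbf 1_{x_l=u}$. Then
$$\mathbb P(Z_k\ge1)\le\mathbb E\min\{Z_k,1\}\le U_1/D\le1/4.$$
Since $w_k/(2+w_k)\ge v_k/3$, the risk is
$$\sum_k\frac{q_k}D\,\mathbb E\frac{w_k^2}{(1+w_k+Z_k)^2}\ge\frac{U_2}{12D}\ge c\sqrt{\frac{U_2}N}\ge c\,\Delta p^{-3/2}=c\Delta^{2/5}.$$
In both parts $D\le4T$, so the instances fit in $X$. ■

### 5.3 Proof of Proposition 8

Let $X=\{1,\dots,(T+1)^2\}\times\{0,1\}$. Draw a fair sign $\sigma$ and independent fair bits $b_i$. Call the points $(i,b_i)$ *informative*. The output is $\sigma$ at informative points and a fair sign elsewhere. The constant function $\sigma$ is then a Bayes classifier of norm $1$.

Put $p=\Delta^{1/3}/8$. At lag $k$, let the first coordinate be uniform, and let the point be informative with probability $p_k=(p-k\Delta/2)_+$.

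Draw a test input from $\rho_X^{(T)}$. With probability at least $p/2$, it is informative and all $T+1$ first coordinates are distinct. Condition on this event. The bits $b_i$ make the inputs independent of $(\sigma,\mathbf y)$. Given $\sigma$, the outputs are independent with means $\sigma p_k$.

The two laws of $\mathbf y$ have divergence at most
$$\tfrac{16}3\sum_kp_k^2\le\tfrac{16}3(p^2+p^3/\Delta)\le\tfrac13.$$
So the test input is misclassified with conditional probability at least $1/4$. The excess error, averaged over $\sigma$ and the $b_i$, is thus at least $p/8$. ■

## Appendix A. Proof of the Upper Bound in Theorem 9

Write $\Psi=\Psi(\Delta)$ and $\ell=\log(1/\Delta)$. Constants may depend on $\gamma_0$. We have $c\sqrt\Delta\le\Psi\le1/4$, and we may assume that $\Delta$ is small. Choose powers of two $N$ and $n$ with
$$\frac1{2\Delta}<N\le\frac1\Delta,\qquad\frac\Psi{8\Delta}<n\le\frac\Psi{4\Delta}.$$
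Only lags below $N$ are used.

Let $H(\gamma)$ be the logarithm of the largest covering number of $\mathcal F$ at radius $\gamma$, in the supremum norm on at most $N$ points and with centers in $\mathcal F$. Alon et al. (1997) prove that $H(\gamma)\le C(1+\operatorname{fat}_{\gamma/8})\log^2(2N/\gamma)$ for $\gamma\le1$. Clearly $H(\gamma)=0$ for $\gamma>1$. The definition of $\Psi$ then gives
$$\gamma^2H(\gamma)\le\Lambda:=C\ell^2\Psi^2/\Delta\qquad\text{for all }\gamma\ge\gamma_*:=9\sqrt\Psi.\tag{13}$$

### A.1 The Estimator

To predict at a test input, put it in place of $x_T$, at lag $0$. A *rule* maps the outputs at lags in $[n,N)$ to a function $f:X\to[-\frac12,\frac12]$. Its *loss* is $\sum_{k<n}(f-f_\rho)^2(x_{T-k})$.

Choose a rule whose largest expected loss, over all conditional distributions allowed in the theorem, is within $\Delta$ of the infimum. Make this choice as a function of the multiset of inputs at lags below $n$ and the list of the other inputs. The prediction is the value of $f$ at the test input.

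The chosen rule is, up to $\Delta$, as good as any other. So we may bound its loss by that of a comparison rule which knows the marginals and some auxiliary random marks.

### A.2 The Comparison Rule

For powers of two $m\in[2n,N]$, let $\nu_m=\min_{k<m}\rho_X^{(T-k)}$ pointwise, and put $\nu_{2N}=0$. The mass of $\nu_m$ is at least $1-m\Delta$. Hence $\nu_m-\nu_{2m}$ has mass $p_m\le2m\Delta$. Moreover,
$$\rho_X^{(T-k)}\ge\sum_{m>k}(\nu_m-\nu_{2m}).$$

We can therefore generate the inputs independently as follows. Lag $k$ receives the mark $m>k$ with probability $p_m$, and its input then has law $(\nu_m-\nu_{2m})/p_m$. With the remaining probability it is unmarked, and its input is drawn from the normalized remainder. A lag below $n$ is unmarked with probability at most $2n\Delta$.

Let $A_m$ and $B_m$ be the sets of lags with mark $m$ in $[0,n)$ and in $[n,m)$. Put $q_m=|A_m|/(|B_m|+1)$. The two sizes are independent binomial variables, so
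$$\mathbb E|A_m|=np_m,\qquad\mathbb Eq_m\le2n/m.\tag{14}$$

Condition on the marks and on the multiset of inputs with mark $m$. These inputs are divided between $A_m$ and $B_m$ uniformly at random. For a fixed set $U\subset X$, let $a(U)$ and $b(U)$ count the inputs from $A_m$ and $B_m$ that lie in $U$.

Chernoff's bound applies to sampling without replacement (Hoeffding, 1963). With probability at least $1-2e^{-v}$, it gives $a(U)\le2\mathbb Ea(U)+v$ and $b(U)\ge\frac12\mathbb Eb(U)-v$. For $v\ge1$ these imply
$$a(U)\le8q_m(b(U)+v)+v,\tag{15}$$
which is trivially true when $B_m$ is empty.

For each $\gamma=2^i\gamma_*\le1$ with $i\ge0$, choose a $\gamma$-net of $\mathcal F$ on this multiset. Apply (15), with $v=2H(\gamma)+3\ell$, to all sets $U=\{|f'-g'|>3\gamma\}$ with $f',g'$ in the net. There are $O(\ell)$ scales and $O(\ell)$ marks, so all these inequalities hold with probability at least $1-C\Delta$.

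For any $f,g\in\mathcal F$ and each scale $\gamma$, one of the sets $U$ lies between $\{|f-g|>5\gamma\}$ and $\{|f-g|>\gamma\}$ on the inputs concerned. Multiply (15) by $\gamma^2$, sum over the scales, and use (13). We find that for all $f,g\in\mathcal F$,
$$\sum_{A_m}(f-g)^2\le C\Big\{|A_m|\Psi+q_m\sum_{B_m}(f-g)^2+(1+q_m)\ell\Lambda\Big\},\tag{16}$$
where the functions are evaluated at the corresponding inputs. This event depends only on the inputs and the marks.

The comparison rule fits $f_m$ by least squares on $B_m$, over a net of radius $\gamma_m=\gamma_*/\sqrt{m\Delta}\ge\gamma_*$. Given the inputs and marks, the standard bound for least squares over a finite set is
$$\mathbb E\sum_{B_m}(f_m-f_\rho)^2\le C\big(|B_m|\gamma_m^2+H(\gamma_m)+1\big),\tag{17}$$
uniformly over the allowed conditional distributions. The rule predicts with $f_m$ on $A_m$ and predicts $0$ at unmarked lags. Predictions at repeated inputs are averaged, which does not increase the loss.

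Combine (16) and (17), and average over inputs and marks using (13) and (14). Mark $m$ contributes at most
$$C\Big\{n\Psi+np_m\gamma_m^2+\frac nm\cdot\frac\Lambda{\gamma_m^2}+\ell\Lambda\Big\}\le Cn\ell^3\Psi.$$
The unmarked lags and the exceptional event contribute at most $2n^2\Delta+Cn\Delta\le Cn\Psi$. Hence the rule of Section A.1 has expected loss at most $Cn\ell^4\Psi$.

### A.3 The Error at the Test Input

We finish with a symmetry argument of the kind used by Haussler et al. (1994). Condition on which lags below $n$ are marked, but not on their marks. The inputs at these lags are then i.i.d., and the chosen rule treats them symmetrically. So they all have the same expected squared error.

By Markov's inequality, with probability at least $1-6n\Delta$, lag $0$ is marked and at least $n/2$ lags below $n$ are marked. The risk is therefore at most
$$\frac2n\cdot Cn\ell^4\Psi+6n\Delta\le C\ell^4\Psi.\qquad■$$
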